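# On the Range of Ensemble Minimaxity for Positive Part Shrinkage Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article examines how far two results of Brown, Nie and Xie can be extended for a $p$-variate normal mean with known, unequal variances. Those authors conjectured that the positive part moment empirical Bayes estimator with divisor $C$ is ensemble minimax whenever $p\ge3$ and $1\le C\le2(p-2)$. We first prove this, with no restriction on the variances, for $p\ge4$ and $2\le C\le2(p-2)$, and on the whole conjectured interval for all sufficiently large $p$. We then show that the conjecture is false for $p=3$, that its upper endpoint cannot be raised, and that for large $p$ its lower endpoint cannot be reduced to $1/6$. Finally, we characterize the constants for which their positive part James-Stein estimator is ensemble minimax for all variances. The largest is $p+2\sqrt{p/\pi}+o(\sqrt p)$.

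*Keywords and phrases:* Ensemble Minimax, Empirical Bayes, Method of Moments, Heteroscedasticity, James-Stein Estimation

## 1. Introduction

Let $X\sim N(\theta,\Sigma)$, where $\Sigma=\mathrm{diag}\{\sigma_1^2,\dots,\sigma_p^2\}$ is known and positive definite, and let the loss be $\|\delta-\theta\|^2$. In the empirical Bayes setting of Efron and Morris (1973), the risk is averaged over $\theta\sim N(0,\tau^2I)$. An estimator is *ensemble minimax* if this average is at most $\sum\sigma_i^2$ for every $\tau^2$.

The Bayes rule multiplies $X_i$ by $\tau^2/(\tau^2+\sigma_i^2)$. Inserting a truncated moment estimate of $\tau^2$, with divisor $C>0$, gives

$$
(\delta^+_{PEB}(X))_i=\frac{\hat\tau^2}{\hat\tau^2+\sigma_i^2}X_i,\qquad
\hat\tau^2=\frac1C\Big(\sum_{j=1}^p(X_j^2-\sigma_j^2)\Big)_+ . \tag{1.1}
$$

Moment rules of this kind appear in Carter and Rolph (1974) and Brown (2008). For $C=p$, $\hat\tau^2$ is the known-mean version of the estimate of Prasad and Rao (1990). For $C=p-2$, the rule has the James-Stein constant at large $\|X\|$.

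Brown, Nie and Xie (2011), hereafter BNX, prove in their Corollary 3.5 that (1.1) is ensemble minimax if

$$
\sum_j\sigma_j^2/\sigma_{\min}^2\le C\le2(p-2). \tag{1.2}
$$

This requires the average variance to be less than twice the smallest. It allows $C=p$ only for equal variances and never allows $C<p$. From simulations, BNX conjecture that $p\ge3$ and $1\le C\le2(p-2)$ suffice, and they suggest that the lower endpoint might be much smaller.

They also study the following version of the estimator of James and Stein (1961):

$$
(\delta^+_{JS}(X))_i=\Big(1-\frac{C\sigma_i^2}{\|X\|^2}\Big)_+X_i . \tag{1.3}
$$

They show that it is ensemble minimax for all $\Sigma$ if $C\le p-2$, and that $C=c(p-2)$ with fixed $c>1$ can fail for large $p$. They leave a sharp condition open.

The closest later work known to us is Maruyama, Brown and George (2022). In their class the ratios of the shrinkage factors do not depend on the data, which excludes (1.1) when the variances differ. For (1.3), their criterion does not go beyond $p-2$ uniformly in $\Sigma$. Morris and Lysy (2012) evaluate the ensemble risk of hierarchical Bayes rules in an unequal variance example. Shinozaki and Chang (1993) study the stronger property of ordinary minimaxity for empirical Bayes rules.

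We remove the variance restriction in (1.2). The estimator (1.1) is ensemble minimax for every $\Sigma$ when $p\ge4$ and $2\le C\le2(p-2)$, a range containing $p-2$, $p-1$ and $p$. There is also a $p_0$ such that the entire conjecture holds for $p\ge p_0$. In the other direction, the conjecture fails at $p=3$, $C=2$. We do not compute $p_0$, and we do not settle the whole strip $1\le C<2$ for $3\le p<p_0$.

The argument of BNX improves each coordinate separately. That is impossible here, because (1.1) can multiply the risk of one coordinate by an arbitrarily large factor. We instead charge the losses on precise coordinates to noisier ones, one pair at a time.

Section 2 fixes notation. Section 3 gives a general criterion, the results for (1.1), and the exact range of $C$ for which (1.3) is ensemble minimax for all $\Sigma$. Section 4 treats an unknown common mean.

## 2. Ensemble Risk

Write $\overline R_{\tau^2}(\delta)$ for the averaged risk. The Bayes risk $\sum\tau^2\sigma_i^2/(\tau^2+\sigma_i^2)$ tends to the constant risk $\sum\sigma_i^2$ of $X$ as $\tau^2\to\infty$. Thus $\sum\sigma_i^2$ is indeed the minimax value.

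Order the coordinates so that $\sigma_1^2\ge\dots\ge\sigma_p^2$, and put

$$
v_i=\sigma_i^2+\tau^2,\qquad t_i=\tau^2/\sigma_i^2,\qquad Y_i=X_i^2-\sigma_i^2,\qquad U=\sum_jY_j,\qquad u_i=U/\sigma_i^2 .
$$

Expectations below refer to the marginal law of $X$. Under it, $X_i=\sqrt{v_i}\,Z_i$ with independent standard normal $Z_i$.

Let $\delta_i=(1-h_i(X))X_i$. Conditioning on $X$, as in Lemma 3.1 of BNX, shows that the ensemble risk of coordinate $i$ is $\sigma_i^2+\Delta_i$, where

$$
\Delta_i=\sigma_i^2E\big[Z_i^2\{(1+t_i)h_i^2-2h_i\}\big]. \tag{2.1}
$$

Ensemble minimaxity means that $\Delta=\sum_i\Delta_i\le0$ for all $\tau^2$. For (1.1) we have

$$
h_i=h(u_i),\qquad h(u)=\frac{C}{C+u_+}. \tag{2.2}
$$

We use two standard facts repeatedly. First, weighting by $Z_i^2$ turns $Z_i^2$ into a $\chi^2_3$ variable and preserves independence. Second, a coordinatewise nondecreasing function and a coordinatewise nonincreasing function of independent variables have nonpositive covariance (Esary, Proschan and Walkup, 1967). We call the latter the covariance inequality.

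## 3. Main Results

### 3.1. A General Criterion

We begin with an elementary identity and a bound for a single pair of coordinates.

**Lemma 3.1.** *For $i\ne j$ and bounded measurable $g$,*

$$
E[(X_i^2-X_j^2)g(U)]=(v_i-v_j)E[Z_i^2Z_j^2g(U)].
$$

*Proof.* For $g(U)=e^{-sU}$ with $s\ge0$, division by $Ee^{-sU}$ reduces the claim to

$$
\frac{v_i}{1+2sv_i}-\frac{v_j}{1+2sv_j}=\frac{v_i-v_j}{(1+2sv_i)(1+2sv_j)}.
$$

Finite signed measures on a half-line are determined by their Laplace transforms. □

**Lemma 3.2.** *Let $i<j$, let $f$ be bounded and nonincreasing, and let $g$ be measurable with $0\le g\le f$. Then $J=E[(Y_i-Y_j)g(U)]$ satisfies*

$$
J\le c_1\sigma_i^2E[Z_i^2f(U)], \tag{3.1}
$$

$$
J\le c_2\sigma_i^2\,\frac{1+2t_i}{1+t_i}\,E[Z_i^2f(U+\sigma_i^2)], \tag{3.2}
$$

*where $c_1=E(Z_1^2Z_2^2-1)_+<0.652$ and $c_2=E(Z_1^2-1)_+=\sqrt{2/(\pi e)}<0.49$.*

*Proof.* Put $L=Z_i^2Z_j^2$. By Lemma 3.1,

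$$
J=(\sigma_i^2-\sigma_j^2)E[(L-1)g(U)]\le\sigma_i^2E[L(1-1/L)_+f(U)].
$$

Apply the covariance inequality to $Z_1^2,\dots,Z_p^2$ under the probability measure weighted by $L$. The last expectation is then at most $c_1E[Lf(U)]$. A second application, in $Z_j^2$ alone, gives $E[Lf(U)]\le E[Z_i^2f(U)]$. This proves (3.1).

Lemma 3.1 also gives

$$
v_iE[(L-1)g(U)]=E[(Z_i^2-1)(v_i+v_jZ_j^2)g(U)].
$$

Bounding $(Z_i^2-1)g$ by $(Z_i^2-1)_+f$ and using the covariance inequality in $Z_j^2$, we obtain

$$
J\le\frac{v_i^2-v_j^2}{v_i}E[(Z_i^2-1)_+f(U)].
$$

Since $v_j\ge\tau^2$, the first factor is at most $\sigma_i^2(1+2t_i)/(1+t_i)$.

Under the weight $(Z_i^2-1)_+/c_2$, the density of $Z_i^2$ divided by that of $1+\chi^2_3$ is proportional to $(1-1/z)^{1/2}$ on $z>1$. This ratio increases, so the first law is stochastically larger. Hence

$$
E[(Z_i^2-1)_+f(U)]\le c_2E[Z_i^2f(U+v_i)],
$$

and (3.2) follows from $v_i\ge\sigma_i^2$.

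It remains to bound $c_1$. We have $c_1=E(1-L)_+$, and $|Z_1Z_2|$ has density $(2/\pi)K_0$. Integrating the standard series for the Bessel function $K_0$ against $1-x^2$ on $(0,1)$ gives

$$
\frac\pi2c_1=\sum_{n\ge0}\frac1{4^n(n!)^2}\left\{\frac{2(\log2-\gamma_E+H_n)}{(2n+1)(2n+3)}+\frac1{(2n+1)^2}-\frac1{(2n+3)^2}\right\}.
$$

Here $\gamma_E$ is Euler's constant and $H_n$ is the $n$th harmonic number. The first three terms are less than $0.9662$, $0.0550$ and $0.0018$. For $n\ge3$ the expression in braces is below $1$, so the remaining terms total less than $0.0005$. Thus $c_1<2(1.0235)/\pi<0.652$. □

The criterion involves an auxiliary function $\varphi$ which does not appear in the estimator. Given $h$ and $\varphi$, define

$$
\psi=\Big(1+\frac up\Big)\varphi,\qquad A=\varphi+2\psi'-h^2,\qquad B=A+2h-\psi . \tag{3.3}
$$

**Theorem 3.1.** *Let $p\ge2$, and let $\delta_i=(1-h(u_i))X_i$ with $h:\mathbb R\to[0,1]$ measurable. Let $\varphi$ be positive, nonincreasing, Lipschitz, and constant on $(-\infty,0]$. Suppose that $A\ge0$ almost everywhere and that one of the following holds:*

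*(1) $B(u)\ge0.652\,(1-1/p)\,\varphi(u)$ for almost every $u$.*

*(2) $B(u)+tA(u)\ge0.49\,\dfrac{1+2t}{1+t}\,\varphi(u+1)$ for almost every $u$ and all $t\ge0$.*

*Then, for every $\Sigma$ and every $\tau^2\ge0$,*

$$
\Delta_1+\dots+\Delta_k<0,\qquad k=1,\dots,p. \tag{3.4}
$$

*In particular, $\delta$ is ensemble minimax.*

*Proof.* Fix $k$. Set $\varphi_i=\varphi(u_i)$ for $i\le k$ and $\varphi_i=0$ for $i>k$. The assumptions on $\varphi$ and the ordering of the variances give $0\le\varphi_i-\varphi_j\le\varphi_i$ for $i<j$. Consider

$$
T=E\sum_i\Big(Y_i-\frac Up\Big)\varphi_i=\frac1p\sum_{i<j}E[(Y_i-Y_j)(\varphi_i-\varphi_j)]. \tag{3.5}
$$

For $i\le k$ we have

$$
(Y_i-U/p)\varphi_i=\sigma_i^2\{(1+t_i)Z_i^2\varphi(u_i)-\psi(u_i)\}.
$$

Both $\psi$ and $\psi'$ grow at most linearly. Normal integration by parts (Stein, 1981) therefore gives

$$
E\psi(u_i)=E\big[Z_i^2\{\psi(u_i)-2(1+t_i)\psi'(u_i)\}\big].
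$$

Substituting into $T$ and comparing with (2.1), we find

$$
\sum_{i\le k}\Delta_i=T-\sum_{i\le k}\sigma_i^2E\big[Z_i^2\{B(u_i)+t_iA(u_i)\}\big]. \tag{3.6}
$$

Now apply Lemma 3.2 to each pair in (3.5), with $f(U)=\varphi_i$ and $g(U)=\varphi_i-\varphi_j$. Each $i$ is the smaller index in at most $p-1$ pairs. Under (1), the bound (3.1) makes $T$ strictly smaller than the sum subtracted in (3.6). Under (2), the bound (3.2) does the same. Null sets are irrelevant because $U$ has a density. □

### 3.2. The Moment Empirical Bayes Estimator

The next two theorems give sufficient conditions on $C$. The third shows where they stop.

**Theorem 3.2.** *If $p\ge4$ and $2\le C\le2(p-2)$, then $\delta^+_{PEB}$ satisfies (3.4) for every $\Sigma$ and $\tau^2$. In particular, it is ensemble minimax.*

**Theorem 3.3.** *There is an absolute constant $p_0$ such that the same conclusion holds for $p\ge p_0$ and $1\le C\le2(p-2)$.*

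**Theorem 3.4.**

*(a) If $p=3$ and $\Sigma=I$, then $\delta^+_{PEB}$ is not ensemble minimax for $C=2$, nor for any $C$ sufficiently close to $2$.*

*(b) If $p\ge3$ and $C>2(p-2)$, it is not ensemble minimax for any $\Sigma$.*

*(c) For every sufficiently large $p$, there is a $\Sigma$ for which it is not ensemble minimax for any $0<C\le1/6$.*

*(d) Fix $p\ge2$, $C>0$, $\tau^2>0$ and $\sigma_1^2,\dots,\sigma_{p-1}^2$. Then $\Delta_p/\sigma_p^2\to\infty$ as $\sigma_p^2\to0$.*

*Remarks:* For $p\ge3$ and $2\le C\le2(p-2)$, ensemble minimaxity for all $\Sigma$ thus holds if and only if $p\ge4$. In that case, (3.4) says that the total risk of the $k$ noisiest coordinates is reduced for every $k$. By (d), this cannot be strengthened to every coordinate.

Theorem 3.6 of BNX gives failure for small $C$ depending on $p$. The bound in (c) does not decrease with $p$.

*Proof of Theorem 3.2.* Take $h$ from (2.2). Let $\kappa=0$ if $C\ge4$ and $\kappa=1/p$ if $C<4$. Define $\varphi=1-\kappa$ on $u\le0$, and

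$$
\varphi(u)=\min\Big\{1-\kappa,\ \frac{2h-(1+\kappa)h^2}{1+u/p}\Big\},\qquad u>0 .
$$

The second entry equals

$$
\frac{C\{(1-\kappa)C+2u\}}{(C+u)^2(1+u/p)}.
$$

This is a positive affine function divided by a positive convex function, so it is quasi-concave on $[0,\infty)$. Its value at $0$ is $1-\kappa$. Hence $\varphi$ is nonincreasing, and it is clearly positive and Lipschitz. We verify $A\ge0$ and condition (1).

On the half-line where $\varphi=1-\kappa$, we have $\varphi+2\psi'=(1-\kappa)(1+2/p)\ge1$ and $\psi\le2h-h^2$. Therefore $A\ge1-h^2\ge0$ and $B\ge A+h^2\ge1$, as required.

Beyond this half-line, $\psi=2h-(1+\kappa)h^2$ and $h'=-h^2/C$. Put

$$
y=1-h,\qquad r=y-\kappa h,\qquad D=h+Cy/p .
$$

Then $1+u/p=D/h$, and

$$
\varphi=h^2\frac{1+r}D,\qquad A=\varphi-h^2\Big(1+\frac{4r}C\Big),\qquad B=\varphi+h^2\Big(\kappa-\frac{4r}C\Big).
$$

*The inequality $A\ge0$.* Using $h+y=1$, we obtain

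$$
\frac{DA}{h^2}=\Big(2-\frac{C+4}p\Big)y^2+\Big\{2-\frac Cp-\frac4C-\kappa\Big(1-\frac4p\Big)\Big\}hy+\kappa\Big(\frac4C-1\Big)h^2 .
$$

Suppose $C\ge4$, so that $\kappa=0$. The first coefficient is nonnegative. The second is concave in $C$ and nonnegative at both $C=4$ and $C=2p-4$. Thus $A\ge0$.

Suppose $2\le C<4$. Put $n=p-4$, $a=4-C$ and $d=a/C$, so that $n\ge0$, $0<a\le2$ and $0<d\le1$. Then

$$
\begin{aligned}
\frac{pDA}{h^2}&=(2n+a)y^2+\{n(1-d-1/p)-ad\}hy+dh^2\\
&\ge\Big(ay^2-ad\,hy+\frac d2h^2\Big)+\Big(2ny^2-\frac{nd}p\,hy+\frac d2h^2\Big),
\end{aligned}
$$

because $1-d-1/p\ge-d/p$. Both forms are nonnegative, since $a^2d^2\le2ad$ and $n^2d^2/p^2\le4nd$.

*Condition (1).* Put $b=1-0.652(1-1/p)$. Using $\kappa D\ge\kappa h$ and dropping a nonnegative multiple of $h^2$, we get

$$
\begin{aligned}
\frac{D}{h^2}\{B-(1-b)\varphi\}&=b(1+r)+\kappa D-4r\Big(\frac hC+\frac yp\Big)\\
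&\ge\Big(2b-\frac4p\Big)y^2+\Big\{3b-\frac4C+\kappa\Big(1-b+\frac4p\Big)\Big\}hy+bh^2 .
\end{aligned}
$$

If $C\ge4$, all three coefficients are positive.

If $C<4$, replace $4/C$ by $2$. For $p\ge6$, also drop the remaining term in $\kappa$. The form is then affine in $1/p$, so only $1/p=1/6$ and $1/p=0$ need checking. The coefficients in the four remaining cases are at least the following.

| $1/p$ | $y^2$ | $hy$ | $h^2$ |
|---|---|---|---|
| $1/4$ | $0.022$ | $-0.095$ | $0.511$ |
| $1/5$ | $0.156$ | $-0.301$ | $0.478$ |
| $1/6$ | $0.246$ | $-0.631$ | $0.456$ |
| $0$ | $0.696$ | $-0.956$ | $0.348$ |

Each row has negative discriminant. Theorem 3.1 now applies. □

*Proof of Theorem 3.3.* By Theorem 3.2 we may assume $1\le C\le2$. All estimates below are uniform over this interval. We first solve the limiting form of condition (2), with $1/2$ in place of $0.49$, and then perturb the solution.

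*The limiting inequality.* For $u\ge0$, put $x=u/(2+u)$, $y=1-h=u/(C+u)$ and $\varphi_0=1-xy$. Then $-2\varphi_0'=y(1-x)(2-x-y)$, and

$$
\begin{aligned}
A_0&:=\varphi_0+2\varphi_0'-h^2=xy(2-x-y)\ge0,\\
B_0&:=2h-h^2+2\varphi_0'=1-xy^2-y(1-x)(2-x).
\end{aligned}
$$

We claim that, for $u>0$ and $t\ge0$,

$$
G:=B_0+tA_0-\frac{1+2t}{2(1+t)}\,\varphi_0(u+1)\ge0 . \tag{3.7}
$$

Fix $u$ and $t$, and regard $G$ as a function of $y$. Since

$$
\varphi_0(u+1)=1-\frac{(u+1)^2}{u+3}\cdot\frac y{u+y},
$$

$G$ is concave on $0\le y\le u/(1+u)$. It is positive at $y=0$. It therefore suffices to check the other endpoint, which corresponds to $C=1$. There,

$$
2(1+t)(u+1)^2(u+2)^2(u+3)\,G=q_2t^2+q_1t+q_0 .
$$

With $m=4u^2+8u$, the coefficients are

$$
\begin{aligned}
q_2&=6u^4+26u^3+24u^2\ \ge\ m^2/3,\\
q_1&=4u^4+10u^3-20u^2-30u+4=m(u^2-4)+2u(u-1)^2+4,\\
q_0&=u^4+u^3-9u^2+u+14=\tfrac34(u^2-4)^2+\tfrac14(u^2-2)^2+u(u-1)^2+1 .
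\end{aligned}
$$

Hence $q_2t^2+q_1t+q_0\ge\frac13\{mt+\frac32(u^2-4)\}^2$, which proves (3.7).

*The perturbation.* Let $\Lambda=1+p^{-1/2}$ and

$$
\varphi(u)=\frac{\Lambda\,\varphi_0(u_+)}{1+2u_+/p}.
$$

This function has the regularity and monotonicity required in Theorem 3.1. Note that $B=2h-h^2+2\psi'-u\varphi/p$. We check $A\ge0$ and condition (2) on three ranges.

For $u<0$ we have $A>0$ and $B\ge1$. Condition (2) holds there once $0.98\Lambda\le1$.

For $u>0$ we have $h\le\varphi_0\le3h$, $\varphi_0\le4/u$ and $|\varphi_0'|\le4/u^2$. The factor $(p+u)/(p+2u)$ is at most $1$, and its derivative is at most $1/u$ in absolute value. Since $\Lambda\le2$, it follows that

$$
h^2+2|\psi'|\le\frac{36}{u^2},\qquad \varphi\ge\frac1{(1+u)(1+2u/p)} .
$$

We can thus fix $u_*$ such that $h^2+2|\psi'|\le\varphi/10$ for all $u\ge u_*$ and all large $p$. When $\Lambda\le10/9$, we also have

$$
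2h\ge\frac{2}{3\Lambda}\Big(1+\frac{2u}p\Big)\varphi\ge\Big(0.6+\frac up\Big)\varphi .
$$

So $A\ge\varphi/2$ and $B\ge\varphi/2$ on $u\ge u_*$. Condition (2) follows there from $1+t\ge(1+2t)/(1+t)$.

Finally, uniformly on $0<u\le u_*$,

$$
A=\Lambda A_0+p^{-1/2}h^2+O(p^{-1}),\qquad B=B_0+O(p^{-1/2}).
$$

On this range $h$ and $\varphi_0(u+1)$ are bounded away from zero. Thus $A\ge A_0\ge0$ for large $p$. Since $\varphi(u+1)\le\Lambda\varphi_0(u+1)$ and $0.49<1/2$, inequality (3.7) gives condition (2) for all large $p$, uniformly in $t$. □

*Proof of Theorem 3.4.* (a) Let $C=2$, $v=1+\tau^2$ and $S=\|X\|^2\sim v\chi^2_3$. The common shrinkage factor is $H(S)$, where $H(s)=1$ for $s\le3$ and $H(s)=2/(s-1)$ for $s>3$. Since $E(1/S)=1/v$, formula (2.1) gives

$$
\Delta=E\Big[SH^2-\frac4S\Big]-\frac2vE[SH-2].
$$

The second term is $O(v^{-2})$, because $|sH(s)-2|\le3/s$. Dominated convergence then gives

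$$
\begin{aligned}
\lim_{v\to\infty}\sqrt{2\pi}\,v^{3/2}\Delta
&=\int_0^3(s^{3/2}-4s^{-1/2})\,ds+\int_3^\infty\frac{4(2s-1)}{\sqrt s\,(s-1)^2}\,ds\\
&\ge-\frac{22}5\sqrt3+\int_3^\infty8s^{-3/2}\,ds=\frac{14}{15}\sqrt3>0 .
\end{aligned}
$$

Hence $\Delta>0$ for some $\tau^2$. At that $\tau^2$, $\Delta$ is continuous in $C$.

(b) Let $W=\sum Z_j^2$. As $\tau^2\to\infty$, we have $\tau^2h_i\to C\sigma_i^2/W$. Also $h_i\le K/\|X\|^2$ for some $K$ not depending on $\tau^2$, so $\tau^2h_i\le K/W$. By dominated convergence,

$$
\tau^2\Delta_i\to\sigma_i^4E\Big[Z_i^2\Big(\frac{C^2}{W^2}-\frac{2C}W\Big)\Big]=\frac{C\sigma_i^4}p\Big(\frac C{p-2}-2\Big)>0 .
$$

(c) Take $\sigma_1^2=1$, $\sigma_j^2=p^{-2}$ for $j\ge2$, and $\tau^2=3/(4p)$. As $p\to\infty$, $\sum_{j\ge2}X_j^2\to3/4$ and $U\to Z_1^2-1/4$ in $L^1$. All coordinates are shrunk to zero when $U\le0$. Therefore, for every $C$,

$$
\sum_{j\ge2}\Delta_j\ge E\Big[1_{\{U\le0\}}\sum_{j\ge2}X_j^2\Big]-\frac2p\ \longrightarrow\ \frac34P\Big(Z_1^2\le\frac14\Big)>0.287 .
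$$

Let $g=2h-h^2$, computed at $C=1/6$. For every $C\le1/6$ we have $\Delta_1\ge-E[Z_1^2g(U)]$, and this bound tends to $-Eg(\chi^2_3-1/4)$. The $\chi^2_3$ density is below $1/4$ and $g$ is nonincreasing, so

$$
Eg(\chi_3^2-\tfrac14)\le P(\chi^2_3\le\tfrac14)+\frac14\int_0^4g(u)\,du<0.031+\frac{2\log25-24/25}{24}<0.260 .
$$

Thus $\Delta>0$ for all large $p$, simultaneously for all $C\le1/6$.

(d) By (2.1), $\Delta_p\ge\tau^2E[Z_p^21_{\{U\le0\}}]-2\sigma_p^2$. The right side has a positive limit as $\sigma_p^2\to0$. □

### 3.3. The Positive Part James-Stein Estimator

For (1.3), the least favorable variances can be identified exactly: all but one tend to zero. For $t>0$, define

$$
\Theta_t(s)=(1+t)(1\wedge s^{-1})^2-2(1\wedge s^{-1}),\qquad S_t=(1+t)\chi^2_3+t\chi^2_{p-1},
$$

where the two chi-squared variables are independent.

**Theorem 3.5.** *Let $p\ge3$ and $C>0$. Then $\delta^+_{JS}$ is ensemble minimax for every $\Sigma$ if and only if*

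$$
E\,\Theta_t(S_t/C)\le0\quad\text{for all }t>0. \tag{3.8}
$$

*The constants satisfying (3.8) form an interval $(0,C_p]$, and*

$$
C_p=p+2\sqrt{p/\pi}+o(\sqrt p)\qquad(p\to\infty).
$$

*Proof.* We use a standard likelihood ratio comparison. Let $S$ have a positive log-concave density $f$ on $(0,\infty)$, and let $N\ge0$ be independent of $S$. Then

$$
E\,\Theta_t(S/C)\le0\quad\Longrightarrow\quad E\,\Theta_t((S+N)/C)\le0 . \tag{3.9}
$$

Indeed, $S+N$ has density $f\rho$, where $\rho(s)=Ef(s-N)/f(s)$ is nondecreasing. If $t\le1$, then $\Theta_t\le0$. Otherwise $\Theta_t(s/C)$ changes sign once, from positive to negative, at some $s_0$. The second expectation in (3.9) is then at most $\rho(s_0)$ times the first.

We also use the self-decomposability of the gamma law. If $b\ge a>0$, then $b\chi^2_m$ has the law of $a\chi^2_m$ plus an independent nonnegative variable. This follows from the Laplace transform identity

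$$
\Big(\frac{1+2as}{1+2bs}\Big)^{m/2}=\exp\Big\{-\frac m2\int_0^\infty(1-e^{-sx})\frac{e^{-x/(2b)}-e^{-x/(2a)}}x\,dx\Big\}.
$$

*The characterization.* Fix $i$ and $\tau^2>0$, and let $t=t_i$. Under the weight $Z_i^2$, the variable $\|X\|^2/\sigma_i^2$ has the law of $S_t+N$ for some independent $N\ge0$, because $v_j/\sigma_i^2\ge t$. By (2.1),

$$
\Delta_i=\sigma_i^2E\,\Theta_t((S_t+N)/C).
$$

The density of $S_t$ is a convolution of log-concave densities and so is log-concave. Hence (3.8) and (3.9) give $\Delta_i\le0$. The case $\tau^2=0$ follows by continuity.

Conversely, take $\sigma_1^2=1$ and $\tau^2=t$, and let the other variances tend to zero. Then $\Delta_1\to E\Theta_t(S_t/C)$ and $\Delta_j\to0$ for $j\ge2$. So (3.8) is necessary.

If $C'<C$, then $(C/C')S_t$ also has a law of the form $S_t+N$. By (3.9), the constants satisfying (3.8) form an interval. It contains $p-2$ by the result of BNX quoted in Section 1. It is bounded by $2(p-2)$, since the proof of Theorem 3.4(b) applies unchanged. It contains its right endpoint by continuity.

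*The upper bound on $C_p$.* Let $C=p+\gamma\sqrt p$ with $\gamma>0$. Put $t=1+\gamma/\sqrt p$ and $H=1\wedge(C/S_t)$. By the central limit theorem, $\sqrt p(1-H)$ converges in law to $(\sqrt2Z)_+$, with $Z$ standard normal. It is bounded in $L^2$, because $1-H\le(S_t-C)_+/C$. Therefore

$$
\sqrt p\,E\Theta_t(S_t/C)=\sqrt p\,E[H\{(1+t)H-2\}]\to\gamma-2/\sqrt\pi .
$$

So (3.8) fails for large $p$ when $\gamma>2/\sqrt\pi$.

*The lower bound on $C_p$.* Let $0<\gamma<2/\sqrt\pi$. By (3.9), it suffices to show $E\Theta_t(t\chi^2_{p+2}/C)\le0$ for $t>1$. With $W\sim\chi^2_p$ and $H=1\wedge\{C/(tW)\}$, this reads

$$
(1+t)E[WH^2]\le2E[WH].
$$

As in Theorem 3.1 of BNX, the covariance inequality gives $E[WH^2]\le E[WH]\,EH$. It remains to show that $EH\le2/(1+t)$.

Write $t=1+x/\sqrt p$. For large $p$ and all $x\ge2\gamma+1$, we have $C/(p-2)\le2t/(1+t)$. The bound $EH\le C/\{t(p-2)\}$ then suffices.

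For $0\le x\le2\gamma+1$, the central limit argument above applies along every convergent sequence of values of $x$. Hence, uniformly on this interval,

$$
\sqrt p\Big(\frac2{1+t}-EH\Big)\to E(x-\gamma+\sqrt2Z)_+-\frac x2 .
$$

The limit is convex in $x$ and is smallest at $x=\gamma$, where it equals $1/\sqrt\pi-\gamma/2>0$. □

## 4. An Unknown Common Mean

Suppose now that $\theta\sim N(\mu\mathbf 1,\tau^2I)$ with $\mu$ unknown. We use the rotation from Section 5 of BNX. Choose a $(p-1)\times p$ matrix $Q$ whose rows are orthonormal and orthogonal to $\mathbf 1$, such that $\Gamma=Q\Sigma Q^T$ is diagonal. Define

$$
\delta_{cm}(X)=\overline X\mathbf 1+\hat\tau^2Q^T(\hat\tau^2I+\Gamma)^{-1}QX,\qquad
\hat\tau^2=\frac1C\Big(\sum_j(X_j-\overline X)^2-\frac{p-1}p\sum_j\sigma_j^2\Big)_+ .
$$

**Corollary 4.1.** *Suppose $p\ge5$ and $2\le C\le2(p-3)$, or $p>p_0$ and $1\le C\le2(p-3)$. Then the ensemble risk of $\delta_{cm}$ is less than $\sum\sigma_i^2$ for all $\Sigma$, $\mu$ and $\tau^2$.*

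*Proof.* The loss equals $p(\overline X-\bar\theta)^2+\|Q\delta_{cm}-Q\theta\|^2$. The first term has expectation $\sum\sigma_i^2-\operatorname{tr}\Gamma$.

For the second term, $Q\theta\sim N(0,\tau^2I_{p-1})$ and $QX\mid\theta\sim N(Q\theta,\Gamma)$. Moreover, $Q\delta_{cm}$ is the rule (1.1) applied to $QX$. By Theorem 3.2 or 3.3, the second term has expectation less than $\operatorname{tr}\Gamma$. □

The choice $C=p-1$ gives the Prasad-Rao variance estimate. The corollary concerns shrinkage about the unweighted mean, as in BNX, and makes no claim about the predictor centered at the estimated weighted mean.

## References

[1] Brown, L.D. (2008). In-season prediction of batting averages: a field test of empirical Bayes and Bayes methodologies. *Annals of Applied Statistics*, **2**, 113–152.

[2] Brown, L.D., Nie, H. and Xie, X. (2011). Ensemble minimax estimation for multivariate normal means. Manuscript, University of Pennsylvania.

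[3] Carter, G.M. and Rolph, J.E. (1974). Empirical Bayes methods applied to estimating fire alarm probabilities. *Journal of the American Statistical Association*, **69**, 880–885.

[4] Efron, B. and Morris, C. (1973). Stein's estimation rule and its competitors: an empirical Bayes approach. *Journal of the American Statistical Association*, **68**, 117–130.

[5] Esary, J.D., Proschan, F. and Walkup, D.W. (1967). Association of random variables, with applications. *Annals of Mathematical Statistics*, **38**, 1466–1474.

[6] James, W. and Stein, C. (1961). Estimation with quadratic loss. *Proceedings of the Fourth Berkeley Symposium on Mathematical Statistics and Probability*, **1**, 361–379.

[7] Maruyama, Y., Brown, L.D. and George, E.I. (2022). Ensemble minimaxity of James-Stein estimators. arXiv:2206.10856.

[8] Morris, C.N. and Lysy, M. (2012). Shrinkage estimation in multilevel normal models. *Statistical Science*, **27**, 115–134.

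[9] Prasad, N.G.N. and Rao, J.N.K. (1990). The estimation of the mean squared error of small-area estimators. *Journal of the American Statistical Association*, **85**, 163–171.

[10] Shinozaki, N. and Chang, Y.-T. (1993). Minimaxity of empirical Bayes estimators of the means of independent normal variables with unequal variances. *Communications in Statistics: Theory and Methods*, **22**, 2147–2169.

[11] Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Annals of Statistics*, **9**, 1135–1151.
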